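# Sharp Convergence Rates of Upwind and Markov-Chain Schemes for Classical Solutions of Hamilton–Jacobi–Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case order of convergence, in the maximum norm, of explicit monotone schemes for first-order periodic Hamilton–Jacobi–Bellman equations with time-independent data. The value function is assumed to have $\eta$-Hölder first derivatives, $0<\eta<1$. The dynamics are Lipschitz continuous, the dynamics and running cost have spatial regularity $\mathcal C^\beta$ with $\eta\le\beta\le1+\eta$, and the meshes are refined proportionally under a CFL condition. In one dimension, the upwind scheme has exact order $\min\{\beta,(1+\eta)/2\}$. In two or more dimensions, every Markov-chain scheme with a fixed finite stencil, including the upwind scheme, has exact order $\beta/(1+\beta-\eta)$. So does the one-dimensional Lax–Friedrichs scheme. Each lower bound is attained by a single problem on all sufficiently fine meshes. Thus the order $\eta$ proved by Inoue et al. for the upwind scheme cannot be improved under their hypotheses. For Lipschitz data it rises to $(1+\eta)/2$ in one dimension, but only to $1/(2-\eta)$ in higher dimensions.

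## 1 Introduction

The value function of a deterministic optimal control problem solves a Hamilton–Jacobi–Bellman (HJB) equation [11]. A standard way to compute it is to replace the dynamics by a controlled Markov chain on a grid [14]. The upwind and Lax–Friedrichs schemes are both of this type. Such schemes are monotone and converge to the viscosity solution [3], with order $1/2$ under Lipschitz regularity [9].

Inoue, Hamamuki, Ito, Kashiwabara, Saito, and Yoshida [12] studied the upwind scheme on a one-dimensional periodic domain. They proved order $\eta$ for classical solutions with $\eta$-Hölder first derivatives. Their estimate requires only continuity of the running cost, and it exceeds the half-order rate only when $\eta>1/2$. This raises two questions. The first is whether the exponent is optimal, and how much it improves when the data are more regular. The second is whether the answer depends on upwinding and on the dimension. We answer both for time-independent data of spatial regularity $\mathcal C^\beta$, with Lipschitz dynamics, $0<\eta<1$, $\eta\le\beta\le1+\eta$, and proportional mesh refinement under a Courant–Friedrichs–Lewy (CFL) condition.

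Our first contribution is the exact order of the one-dimensional upwind scheme. For transport at constant velocity, the order $(1+\eta)/2$ is classical [4]. For HJB equations, error bounds for Lipschitz and Hölder solutions are given in [2, 13], and regularity-dependent bounds for fractional equations in [7]. Vanishing-viscosity rates above $1/2$ are known under strict or uniform convexity [6, 8], which we do not assume. We prove that the worst-case order is

$$\gamma_1:=\min\Big\{\beta,\frac{1+\eta}2\Big\}.$$

The case $\beta=\eta$ shows that the estimate of [12] is sharp. The order for linear transport is reached as soon as $\beta\ge(1+\eta)/2$.

Our second contribution is an example showing that this improvement needs both upwinding and one spatial dimension. Lower bounds of order $1/2$ for monotone approximations of conservation laws appear in [16, 18]. The closest upper bound known to us is the vanishing-viscosity estimate of Cecchin and Goffi [5] for Hölder continuous solutions. For $\mathcal C^s$ solutions and $\mathcal C^\beta$ data without gradient growth, it involves the exponent $\beta/(\beta+2-s)$. Setting $s=1+\eta$ formally gives

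$$\gamma_2:=\frac{\beta}{1+\beta-\eta}.$$

We prove that every Markov-chain scheme with a fixed finite stencil, as defined in Section 2.2, achieves this order for classical solutions. We then show that no such scheme does better in dimension $d\ge2$, and that the Lax–Friedrichs scheme does no better for $d=1$. For $\eta<\beta<1+\eta$ we have $\eta<\gamma_2<\gamma_1$. In this range the one-dimensional upwind and Lax–Friedrichs schemes therefore have different orders of convergence.

Section 2 describes the problem and the schemes, and Section 3 states the results. Section 4 proves the upper bounds, Section 5 constructs the examples, and Section 6 gives concluding remarks.

**Notation.** For $\beta\le1$, $\mathcal C^\beta$ denotes the $\beta$-Hölder functions, so $\beta=1$ means Lipschitz continuity. For $1<\beta<2$, it denotes the functions with $(\beta-1)$-Hölder gradient. Periodic functions are identified with their lifts. We write $|b|_1=\sum_k|b_k|$ and $[y]^q=\operatorname{sgn}(y)|y|^q$. Positive constants $C$ and $c$ may depend on the problem and the scheme, but not on the mesh, which is always taken sufficiently fine.

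## 2 Problem Formulation and Numerical Schemes

### 2.1 HJB Equation

Let $\Omega=\mathbb R^d/(2\mathbb Z)^d$ and $T>0$. The value function is

$$v(x,t)=\inf_{a(\cdot)}\Big\{\int_t^Tg(y(s),a(s))\,ds+v_T(y(T))\Big\},\qquad \dot y=f(y,a),\quad y(t)=x,$$

where the infimum is over measurable controls with values in $E$.

**Assumption 1 (Basic conditions).** The set $E\subset\mathbb R^m$ is nonempty and compact. The functions $f:\Omega\times E\to\mathbb R^d$, $g:\Omega\times E\to\mathbb R$, and $v_T:\Omega\to\mathbb R$ are continuous, and $f$ is Lipschitz continuous in $x$, uniformly in $a$.

By [11, Chapter II, Theorem 10.1], $v$ is then the unique continuous periodic viscosity solution of

$$\partial_tv+H(x,\nabla v)=0,\qquad v(\cdot,T)=v_T,\qquad H(x,p):=\min_{a\in E}\{f(x,a)\cdot p+g(x,a)\}.\tag{1}$$

In particular, a continuously differentiable periodic solution of (1) is the value function.

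**Assumption 2 (Regularity).** The exponents satisfy $0<\eta<1$ and $\eta\le\beta\le1+\eta$, and the following hold.

1. The functions $f(\cdot,a)$ and $g(\cdot,a)$ are bounded in $\mathcal C^\beta$, uniformly in $a$.
2. The function $v$ is continuously differentiable on $\Omega\times[0,T]$. Moreover, $\partial_tv$ is $\eta$-Hölder in $t$ and $\nabla v$ is $\eta$-Hölder in $x$, each uniformly in the other variable.

For $d=1$, Assumption 1 and the second condition are the hypotheses placed on the problem in [12, Theorem 1].

**Lemma 1.** *Under Assumptions 1 and 2, $\partial_tv$ and $\nabla v$ are $\eta$-Hölder jointly in $(x,t)$.*

*Proof.* By (1) and $\beta\ge\eta$, $\partial_tv$ is $\eta$-Hölder in $x$. Hence, for a unit vector $e$ and $\sigma>0$,

$$v(x+\sigma e,t+\sigma)-v(x,t+\sigma)-v(x+\sigma e,t)+v(x,t)=O(\sigma^{1+\eta}).$$

The left-hand side also equals $\sigma e\cdot(\nabla v(x,t+\sigma)-\nabla v(x,t))+O(\sigma^{1+\eta})$. ∎

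Equation (1) gives

$$\partial_tv(x,t)+f(x,a)\cdot\nabla v(x,t)+g(x,a)\ge0\qquad(a\in E).\tag{2}$$

We call $a$ *optimal at $(x,t)$* if equality holds. From every initial point there is an *optimal trajectory* in the relaxed sense; see Appendix A. It is a Lipschitz curve $y$ with a measurable family of probability measures $\mu_s$ on $E$. For almost every $s$, the measure $\mu_s$ is carried by the controls optimal at $(y(s),s)$, and

$$\dot y(s)=\int f(y(s),a)\,\mu_s(da),\qquad \frac d{ds}v(y(s),s)=-\int g(y(s),a)\,\mu_s(da).\tag{3}$$

### 2.2 Finite-Difference Schemes

Fix $\alpha>0$ with $T/\alpha$ rational. We consider the widths $h=2/N_x$ for which $\Delta t=\alpha h$ divides $T$. The nodes are the points of $h\mathbb Z^d$, and the grid times are the multiples of $\Delta t$ in $[0,T]$.

A *Markov-chain scheme* consists of a finite stencil $\Sigma\subset\mathbb Z^d$, a number $F>0$, and continuous weights $P_e(b)\ge0$, defined for $e\in\Sigma$ and $|b|_1\le F$. These are independent of $h$ and satisfy

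$$\sum_eP_e(b)=1,\qquad\sum_eP_e(b)\,e=\alpha b.$$

Under the CFL condition

$$|f(x,a)|_1\le F\qquad\text{on }\Omega\times E,\tag{4}$$

the numerical solution is defined by $V(\cdot,T)=v_T$ and

$$V(x,t)=\min_{a\in E}\Big\{\sum_eP_e(f(x,a))\,V(x+he,t+\Delta t)+\Delta t\,g(x,a)\Big\}.\tag{5}$$

We write $\|V-v\|_\infty$ for the largest error over all nodes and grid times.

The *upwind scheme* has $F=1/\alpha$ and, with $e_k$ the coordinate vectors,

$$P_{\pm e_k}(b)=\alpha\max\{\pm b_k,0\},\qquad P_0(b)=1-\alpha|b|_1.$$

For $d=1$ it is the scheme of [12], up to a translation of the grid. The one-dimensional *Lax–Friedrichs scheme* has $F=1/\alpha$ and $P_{\pm1}(b)=(1\pm\alpha b)/2$.

The update (5) is monotone and commutes with the addition of constants. By Lemma 1, $v$ satisfies (5) up to $O(h^{1+\eta})$. One backward step therefore increases each of $\max_x(V-v)$ and $\max_x(v-V)$ by at most $Ch^{1+\eta}$. This is the argument of [12], and it gives

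$$|V(x,t)-v(x,t)|\le C(T-t)h^\eta.\tag{6}$$

## 3 Convergence Results

We begin with the scheme of [12].

**Theorem 1.** *Let $d=1$ and let $V$ be the upwind solution.*

1. *Under Assumptions 1 and 2 and (4), we have $\|V-v\|_\infty\le Ch^{\gamma_1}$.*
2. *For every $0<\eta<1$ and $\eta\le\beta\le1+\eta$, there is a problem satisfying these hypotheses for which $\|V-v\|_\infty\ge ch^{\gamma_1}$ on all sufficiently fine meshes.*

The next two theorems give the corresponding result for the other schemes.

**Theorem 2.** *Let $d\ge1$. Under Assumptions 1 and 2 and (4), every Markov-chain scheme satisfies $\|V-v\|_\infty\le Ch^{\gamma_2}$.*

**Theorem 3.** *Consider any Markov-chain scheme with $d\ge2$, or the Lax–Friedrichs scheme with $d=1$. For every $0<\eta<1$ and $\eta\le\beta\le1+\eta$, there is a problem satisfying Assumptions 1 and 2 and (4) for which $\|V-v\|_\infty\ge ch^{\gamma_2}$ on all sufficiently fine meshes.*

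The problems in the lower bounds may depend on the scheme, but not on $h$. Their dynamics are independent of $x$. Three cases of the exact orders are listed below.

| Regularity of $f$ and $g$ | Upwind, $d=1$ | Lax–Friedrichs, $d=1$; every scheme (5), $d\ge2$ |
|---|---|---|
| $\beta=\eta$ | $\eta$ | $\eta$ |
| Lipschitz | $(1+\eta)/2$ | $1/(2-\eta)$ |
| $\beta=1+\eta$ | $(1+\eta)/2$ | $(1+\eta)/2$ |

**Remark 1.** For Lipschitz data and $\eta=1/2$, both [9] and [12] give order $1/2$. The exact orders in the two columns are $3/4$ and $2/3$. Regularity of $f$ and $g$ beyond $\mathcal C^{1+\eta}$ gives no further gain, since they are constant in the example of Section 5.1.

**Remark 2.** We bound $V$ from below by mollifying (2), following Krylov [13]. Regularization in time alone is familiar from equations with discontinuous spatial dependence [1]. We bound $V$ from above by choosing a strategy for the underlying chain. Related probabilistic error analyses are [10, 17].

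## 4 Proofs of the Convergence Results

Section 4.1 proves Theorem 2. Sections 4.2 and 4.3 prove the two one-sided estimates that make up the first part of Theorem 1.

### 4.1 The Estimate for General Schemes

*Proof of Theorem 2.* Put $r=h^{1/(1+\beta-\eta)}$. Then

$$h\le r\le\sqrt h,\qquad hr^{\eta-1}=r^\beta=h^{\gamma_2},\qquad \max\{h,r^{1+\eta}\}\le r^\beta.$$

*Step 1: The bound on $v-V$.* Let $w$ be the spatial convolution of $v$ with an even, nonnegative mollifier $\zeta_r$ of width $r$. By Lemma 1,

$$|w-v|\le Cr^{1+\eta},\qquad|\nabla^2w|+|\nabla\partial_tw|\le Cr^{\eta-1}.$$

The convolution of the left-hand side of (2) differs from $\partial_tw+f\cdot\nabla w+g$ by

$$\int\big\{(f(x-z,a)-f(x,a))\cdot\nabla v(x-z,t)+g(x-z,a)-g(x,a)\big\}\zeta_r(z)\,dz.$$

Replacing $\nabla v(x-z,t)$ by $\nabla v(x,t)$ changes this by $O(r^{1+\eta})$. The remaining integral is $O(r^\beta)$, because its linear terms cancel when $\beta>1$. Thus $\partial_tw+f\cdot\nabla w+g\ge-Cr^\beta$. Integrating over one time step and expanding in space gives, for every $a$,

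$$w(x,t)\le\sum_eP_e(f(x,a))\,w(x+he,t+\Delta t)+\Delta t\,\big(g(x,a)+Cr^\beta+Chr^{\eta-1}\big).$$

Monotonicity yields $v-V\le Cr^\beta$.

*Step 2: The bound on $V-v$.* Fix a node $x$ and grid times $t'<t''$ with $t''-t'\le r^2/h+\Delta t$. Let $(y,\mu)$ be optimal from $(x,t')$, and put $t_j=t'+j\Delta t$. Define a chain by $X_0=x$ as follows. Draw $A_j$ independently from the average of $\mu_s$ over $[t_j,t_{j+1}]$, and move to $X_j+he$ with probability $P_e(f(X_j,A_j))$. If $t_J=t''$, then (5) gives

$$V(x,t')\le\mathbb E\Big[V(X_J,t'')+\Delta t\sum_{j<J}g(X_j,A_j)\Big].\tag{7}$$

The increments of $Y_j=X_j-y(t_j)$ are $O(h)$, with conditional mean $O(h|Y_j|+h^2)$. Hence $\mathbb E|Y_{j+1}|^2\le(1+Ch)\mathbb E|Y_j|^2+Ch^2$, and so $\mathbb E|Y_j|^2\le Cr^2$.

Set $q(t'')=\nabla v(y(t''),t'')$. If $\beta\le1$, let $q$ be constant. If $\beta>1$, let it solve the adjoint equation

$$-\dot q=\int\big(D_xf(y,a)^\top q+\nabla g(y,a)\big)\mu_s(da).$$

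In both cases $q$ and $\dot q$ are bounded. Given the past, the expectation of

$$q(t_{j+1})\cdot Y_{j+1}-q(t_j)\cdot Y_j+\Delta t\,g(X_j,A_j)-\int_{t_j}^{t_{j+1}}\!\!\int g(y(s),a)\,\mu_s(da)\,ds$$

equals

$$\int_{t_j}^{t_{j+1}}\!\!\int\big\{q(t_{j+1})\cdot(f(X_j,a)-f(y(s),a))+g(X_j,a)-g(y(s),a)+\dot q(s)\cdot Y_j\big\}\mu_s(da)\,ds.$$

This is at most $C\Delta t\{(|Y_j|+h)^\beta+h\}$, where for $\beta>1$ the adjoint equation cancels the linear terms. Its expectation is at most $C\Delta t\,r^\beta$. Also,

$$v(X_J,t'')\le v(y(t''),t'')+q(t'')\cdot Y_J+C|Y_J|^{1+\eta}.$$

Summing over $j$ and using (3) and (7), we obtain

$$(V-v)(x,t')\le\max(V-v)(\cdot,t'')+Cr^{1+\eta}+C(t''-t')r^\beta.$$

At most $Ch/r^2$ such intervals are needed to reach $T$. Since $(h/r^2)r^{1+\eta}=r^\beta$, the theorem follows. ∎

### 4.2 The Upwind Solution: Estimate from Below

For the rest of Section 4, $d=1$ and $V$ is the upwind solution. Replacing $\beta$ by $\min\{\beta,1\}$ does not change $\gamma_1$, so we assume $\beta\le1$. Put

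$$\varepsilon=h^\beta+h^{(1+\eta)/2}.$$

We first prove $v-V\le C\varepsilon$. A one-sided difference quotient is a cell average of the derivative, so it is enough to regularize in time.

Let $[t',t'']$ have grid endpoints, length at most $m$, and distance at least $m\ge\Delta t$ from $\{0,T\}$. Let $w$ be the convolution of $v$ in time with an even, nonnegative mollifier of width $\lambda=\sqrt{m\Delta t}\le m$. On this interval $|w-v|\le C\lambda^{1+\eta}$, and $\partial_tw$ is Lipschitz in $(x,t)$ with constant $C\lambda^{\eta-1}$. Since the data do not depend on time, $w$ satisfies (2) exactly.

If $f(x,a)\ge0$, averaging that inequality over $[x,x+h]$ gives

$$\partial_tw(x,t)+f(x,a)\frac{w(x+h,t)-w(x,t)}h+g(x,a)\ge-C(h^\beta+h\lambda^{\eta-1}).$$

If $f(x,a)<0$, averaging over $[x-h,x]$ gives the same bound with the backward quotient. Replacing $\partial_tw$ by its difference quotient costs another $Ch\lambda^{\eta-1}$. Since $mh\lambda^{\eta-1}\le C\lambda^{1+\eta}$, monotonicity gives

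$$\max(v-V)(\cdot,t')\le\max(v-V)(\cdot,t'')+C(mh)^{(1+\eta)/2}+C(t''-t')h^\beta.$$

Divide $[\Delta t,T-\Delta t]$ into such intervals with $m=2^k\Delta t\le T$, using at most two for each $k$. The terms $(mh)^{(1+\eta)/2}$ form a geometric sum bounded by $Ch^{(1+\eta)/2}$. The first and last time steps contribute $O(h^{1+\eta})$. Hence $v-V\le C\varepsilon$ at every grid time.

### 4.3 The Upwind Solution: Estimate from Above

To prove $V-v\le C\varepsilon$, we make the chain visit the same nodes as an optimal trajectory. Its error is then a shift in time. Slow parts of the trajectory produce large random shifts, but we show that $v$ is correspondingly insensitive to shifts made before them. A maximum argument combines these two facts.

Set $\tau=\sqrt{T\Delta t}$. For small $h$ we have $h,\Delta t\le\tau/4$ and

$$\tau^{1+\eta}\le C\varepsilon,\qquad h\tau^\eta+\tau h^\beta\le C\tau\varepsilon.\tag{8}$$

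**Lemma 2 (Freezing the coefficients).** *If $x$ is a node, $|z-x|\le2h$, and $a\in E$, then*

$$V(x,t)\le\sum_eP_e(f(z,a))\,V(x+he,t+\Delta t)+\Delta t\,g(z,a)+C\Delta t\,h^\beta.$$

*Proof.* Let $D(t)=\max_x|V(x+h,t)-V(x,t)|$. Moving the point at which $f$ and $g$ are evaluated by at most $2h$ changes the expression minimized in (5) by at most $ChD(t+\Delta t)+Ch^{1+\beta}$. Comparing adjacent nodes therefore gives

$$D(t)\le(1+Ch)D(t+\Delta t)+Ch^{1+\beta}.$$

Since $D(T)\le Ch$, we get $D(t)\le Ch^\beta$. The change in (5) is thus $O(h^{1+\beta})$. ∎

Fix an optimal trajectory $(y,\mu)$ starting from a node $z_0$ at a grid time $s_0<T$. No constant below depends on this choice. Write

$$\varphi(s)=v(y(s),s),\qquad p(s)=\partial_xv(y(s),s),\qquad\Theta(s,\sigma)=v(y(s),s+\sigma)-\varphi(s).$$

By (2) and (3), $\partial_s\Theta\ge0$ almost everywhere. Hence

$$\Theta(s,\sigma)\le\Theta(s',\sigma)\qquad\text{if }s\le s'\text{ and }s+\sigma,\ s'+\sigma\in[0,T].\tag{9}$$

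Dividing by $\sigma$ and letting $\sigma\to0$ from both sides shows that $-\partial_tv(y(s),s)$ is a constant $\omega$. Subtract $\omega$ from $g$, and subtract $\omega(T-t)$ from $v$ and $V$. This leaves $V-v$ unchanged, and $|\omega|\le\|\partial_tv\|_\infty$. We may therefore assume $\omega=0$. Then

$$H(y(s),p(s))=0,\qquad|\Theta(s,\sigma)|\le C|\sigma|^{1+\eta},\tag{10}$$

and $f(y(s),a)p(s)+g(y(s),a)=0$ for every $a$ optimal at $(y(s),s)$.

Let $s_{k+1}$ be the first time after $s_k$ at which $|y-y(s_k)|=h$. This defines times $s_0<\dots<s_K\le T$ and nodes $z_k=y(s_k)$. Put $s_{K+1}=T$. We call $I_k=[s_k,s_{k+1}]$ a *piece* and denote its length by $\theta_k$. On $I_k$ we have $|y-z_k|\le h$, and (4) gives $\theta_k\ge\Delta t$ for $k<K$.

**Lemma 3 (Cost of a time shift).**

1. *Let $J$ be a closed subinterval of a piece, of length $\theta>0$. There are $u\in J$ and controls $a^+,a^-$, both optimal at $(y(u),u)$, such that $f(y(u),a^+)\ge-2h/\theta$ and $f(y(u),a^-)\le2h/\theta$.*
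2. *Suppose that $N$ pieces contained in $[s,T]$, not necessarily consecutive, have total length $\ell\ge\tau$. Then*

$$\Theta(s,\sigma)\le CN\tau\varepsilon\,(1+\sigma^2/\tau^2)\qquad\text{for }-s\le\sigma\le\min\{\ell,3\tau\}.$$

*Proof.* Let $J^\pm$ be the set of times in $J$ at which a control $a^\pm$ as in the first assertion exists. These two sets are closed and cover $J$. Both are nonempty, because the mean of $\dot y$ over $J$ has modulus at most $2h/\theta$. Since $J$ is connected, they intersect.

For the second assertion, first let $\sigma<0$. One of the $N$ pieces has length at least $\tau/N$. Take $u$ and $a^\pm$ for that piece. With $q=\partial_xv(y(u),t)$,

$$-\partial_tv(y(u),t)=H(y(u),q)\le\min_\pm f(y(u),a^\pm)\,(q-p(u))\le\frac{CNh}\tau|t-u|^\eta.$$

Integration over $[u+\sigma,u]$ and (9) give $\Theta(s,\sigma)\le CNh|\sigma|^{1+\eta}/\tau$. This suffices by (8).

Now let $\sigma\ge0$. In the $N$ pieces, choose subintervals $[u_i,u_i']$ in increasing order, possibly degenerate, with total length $\sigma$. Let $\sigma_i$ be the total length of those with index at least $i$, with $\sigma_{N+1}=0$. Put

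$$t=u_i+\sigma_i=u_i'+\sigma_{i+1}\le T,\qquad\delta_i=y(u_i')-y(u_i).$$

By Lemma 1,

$$v(y(u_i),t)-v(y(u_i'),t)\le-p(u_i)\delta_i+Ch\tau^\eta.$$

By (10), $f(y(u),a)p(u_i)+g(y(u),a)\ge-Ch^\beta$ for all $u\in[u_i,u_i']$ and $a\in E$. Integrating and using (3) gives

$$\varphi(u_i')-\varphi(u_i)\le p(u_i)\delta_i+C\tau h^\beta.$$

Adding these inequalities, we find $\Theta(u_i,\sigma_i)\le\Theta(u_i',\sigma_{i+1})+C\tau\varepsilon$. Use (9) to pass from $s$ to $u_1$ and from each $u_i'$ to $u_{i+1}$. Since $\Theta(\cdot,0)=0$, the assertion follows. ∎

We next construct the strategy. A *step with $(s,a)$* moves the chain from $X$ to $X'=X+he$ with probability $P_e(f(y(s),a))$. It takes time $\Delta t$ and costs $\Delta t\,g(y(s),a)$. We say that a function $\Phi$ is *balanced* for a randomized choice of $(s,a)$ if

$$\mathbb E\big[\Phi(X')+\Delta t\,g(y(s),a)\mid X\big]=\Phi(X).$$

**Lemma 4 (Crossing a piece).** *Let $k<K$ and $\theta_k<2\tau$, and put $z_k'=2z_k-z_{k+1}$. There is a time-independent randomized choice of $(s,a)\in I_k\times E$ under which the chain started at $z_k$ stays in $\{z_k,z_k'\}$ until it reaches $z_{k+1}$. It has the following properties.*

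1. *The crossing time $\mathcal T_k$ satisfies*

$$\mathbb E\mathcal T_k=\theta_k,\qquad\mathbb E\mathcal T_k^4\le C\theta_k^4,\qquad\operatorname{Var}\mathcal T_k\ge\theta_k^2-\theta_k\Delta t.$$

2. *There is a balanced function $\Phi$ with $\Phi(z_k)=\varphi(s_k)$ and $\Phi(z_{k+1})=\varphi(s_{k+1})$ such that, for $X\in\{z_k,z_k'\}$ and $t\in[0,T]$,*

$$v(X,t)-\Phi(X)\le\Theta(s_k,t-s_k)+Ch(\tau+|t-s_k|)^\eta.\tag{11}$$

*Proof.* By symmetry, let $z_{k+1}=z_k+h$. Abbreviate $f=f(y(s),a)$ and $g=g(y(s),a)$. Let $\nu=ds\,\mu_s(da)$ on $I_k\times E$, and let $\nu_+$ and $\nu_-$ be its restrictions to $\{f>0\}$ and $\{f\le0\}$. For some $l\ge0$,

$$\int f\,d\nu_+=(1+l)h,\qquad\int f\,d\nu_-=-lh.$$

Put $\nu_1=\nu_+/(1+l)$ and $\nu_0=\nu_1+\nu_-$, so that $\nu_0+l\nu_1=\nu$. Denote their masses by $\vartheta_1$ and $\vartheta_0$.

At $z_k$, draw $(s,a)$ from $\nu_0/\vartheta_0$. The chain then moves right with probability $\Delta t/\vartheta_0$ and left with probability $l\Delta t/\vartheta_0$. At $z_k'$, draw from $\nu_1/\vartheta_1$. The chain then moves right with probability $\Delta t/\vartheta_1$ and never moves left.

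Define $\Phi(z_k')=\varphi(s_k)+\int g\,d\nu_1$. Balance at $z_k'$ is immediate. Balance at $z_k$ follows from $\nu_0+l\nu_1=\nu$ and $\varphi(s_k)-\varphi(s_{k+1})=\int g\,d\nu$. Moreover, $g=-fp(s)$ and $f>0$ hold $\nu_1$-almost everywhere, and $\int f\,d\nu_1=h$. Therefore

$$\Phi(z_k')=\varphi(s_k)-hp(s_k)+O(h\tau^\eta).$$

Lemma 1 now gives (11).

The same balance calculation with $g$ replaced by $1$ shows that the mean time to reach $z_{k+1}$ is $\theta_k$ from $z_k$ and $\theta_k+\vartheta_1$ from $z_k'$. Thus the mean remaining time always lies in $[\theta_k,2\theta_k]$. Repeated use of Markov's inequality gives $\mathbb P(\mathcal T_k>5j\theta_k)\le2^{-j}$, which bounds the fourth moment. Finally,

$$\tfrac12\mathbb E[\mathcal T_k(\mathcal T_k+\Delta t)]=\Delta t\sum_{j\ge0}\mathbb E\max\{\mathcal T_k-j\Delta t,0\}\ge\theta_k\Delta t\sum_{j\ge0}\mathbb P(\mathcal T_k>j\Delta t)=\theta_k^2.$$

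This is the variance bound. ∎

The last ingredient is an elementary estimate, proved in Appendix B.

**Lemma 5 (Confinement of a random walk).** *Let $S_0=0,S_1,\dots,S_L$ be the partial sums of independent centered variables $\xi_j$ with $\sum\mathbb E\xi_j^2\le C_0$ and $\sum\mathbb E\xi_j^4\le C_0$. There are $R,c_0>0$, depending only on $C_0$, such that*

$$\mathbb P\big(\max_jS_j\le1,\ S_L\ge-R\big)\ge c_0.$$

*If also $\sum\mathbb E\xi_j^2\ge1$, then for every $\sigma\in[-R,0]$,*

$$\mathbb P\big(\sigma+\max_jS_j\le1,\ -R\le\sigma+S_L\le0\big)\ge c_0.$$

*Proof of Theorem 1, part 1.* By Section 4.2, it remains to bound $V-v$. For a large constant $A$, to be chosen, let

$$M=\max_{x,t}\{V(x,t)-v(x,t)-A\varepsilon(T-t)\},$$

where the maximum is over the grid. We must show that $M\le C\varepsilon$. Let $(z_0,s_0)$ be a maximum point. If $s_0=T$, then $M=0$. Otherwise, take an optimal trajectory from this point, normalized as above.

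*Step 1: A supermartingale.* Suppose that the chain uses steps with $|y(s)-X|\le2h$ and that $\Phi$ is balanced. Define

$$Z=M+A\varepsilon(T-t)+\Phi(X)-V(X,t).$$

The definition of $M$ gives

$$Z\ge\Phi(X)-v(X,t).\tag{12}$$

If $A$ is large, Lemma 2 shows that $Z$ decreases in conditional mean by at least $A\varepsilon\Delta t/2$ per step. Hence, for any run stopped by time $T$,

$$\mathbb EZ_{\rm stop}\le Z_{\rm start}-\tfrac12A\varepsilon\,\mathbb E[\text{duration}].\tag{13}$$

This remains true when the strategies of Lemma 4 are concatenated, because successive functions $\Phi$ agree at the arrival nodes. The crossing times are then independent. We write $Z_k(t)$ for the value of $Z$ at $(z_k,t)$ with $\Phi=\varphi(s_k)$, and call $t-s_k$ the *lag*. Note that $Z_0(s_0)=0$.

*Step 2: Division into blocks.* Call a piece *long* if its length is at least $2\tau$. Let $k_*$ be the index of the first long piece, or $k_*=K$ if there is none. Choose $0=k_0<\dots<k_n=k_*$, with $n=0$ if $k_*=0$. Block $i$ consists of the pieces with $k_i\le k<k_{i+1}$. Write

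$$m_i=\sum_{k_i\le k<k_{i+1}}\theta_k,\qquad Q_i=\sum_{k_i\le k<k_{i+1}}\theta_k^2.$$

We close each block as soon as $Q_i\ge3\tau^2$ and attach any remainder to the last block. Then $Q_i\le10\tau^2$ always, and $Q_i\ge3\tau^2$ except possibly when $n=1$. If $I_{k_*}$ is long, put $m_n=\tau$.

Let $1\le i<n$. In block $i$, the pieces of length at most $\tau^2/m_i$ contribute at most $\tau^2$ to $Q_i$. The others contribute at least $2\tau^2$ and are shorter than $2\tau$, so their total length is at least $\tau$. Selecting them one at a time, we see that

$$\text{at most }2m_i/\tau\text{ pieces in }[s_{k_i},T]\text{ suffice to reach total length }\tau.\tag{14}$$

If $I_{k_*}$ is long, (14) also holds for $i=n$.

In each block, the variables $(\mathcal T_k-\theta_k)/\tau$ satisfy the moment bounds of Lemma 5 with a fixed $C_0$. If $Q_i\ge3\tau^2$, their total variance is at least $(Q_i-T\Delta t)/\tau^2\ge1$. Fix the resulting constants $R$ and $c_0$.

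*Step 3: Passage through a block.* For a constant $B$, consider the statement

$$(\mathrm H_i)\qquad Z_{k_i}(t)\le B\varepsilon m_i\quad\text{for some grid time }t\text{ with }-R\tau\le t-s_{k_i}\le0.$$

For $i=n$ we allow lags up to $\tau$ instead of $0$. The statement $(\mathrm H_0)$ holds because $Z_0(s_0)=0$. We show that $(\mathrm H_i)$ implies $(\mathrm H_{i+1})$ if $i+1<n$, or if $i+1=n$ and $I_{k_*}$ is long.

Run the chain through block $i$ from the point given by $(\mathrm H_i)$. Give piece $k$ a deadline, namely the last grid time not exceeding $s_{k+1}+\tau$. Stop at that deadline if the chain has not reached $z_{k+1}$. If all deadlines are met, stop on reaching $z_{k_{i+1}}$. By (14), the run ends by time $T$.

By Lemma 5, with probability at least $c_0$ all deadlines are met and the final lag lies in the range required by $(\mathrm H_{i+1})$. Call this event $\mathcal G$. In the exceptional case $n=1$, the initial lag is zero and we use the first estimate of that lemma.

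Each piece of the block is therefore started with probability at least $c_0$. Once piece $k$ is started, at least $\lfloor\theta_k/\Delta t\rfloor\Delta t\ge\theta_k/2$ remains before its deadline. The moment bounds and the Paley–Zygmund inequality give $\mathbb E\min\{\mathcal T_k,\theta_k/2\}\ge c\theta_k$. Thus the mean duration is at least $c_1m_i$ for a fixed $c_1>0$. By (13),

$$\mathbb EZ_{\rm stop}\le0\qquad\text{if }A\ge2B/c_1.\tag{15}$$

We next bound $Z_{\rm stop}$ from below. At a missed deadline in piece $k$, we have $0\le t-s_k\le\theta_k+\tau\le3\tau$. Apply Lemma 3 to $I_k$ together with the pieces given by (14) for the index $i+1$. With (8), (11), and (12), this gives $Z_{\rm stop}\ge-C\varepsilon m_{i+1}$. On arrival at $z_{k_{i+1}}$ with lag $\sigma\le\tau$, the same lemma gives

$$Z_{\rm stop}\ge-C\varepsilon m_{i+1}(1+\sigma^2/\tau^2).$$

The final lag of the run without deadlines has second moment at most $(R^2+C_0)\tau^2$. Consequently,

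$$\mathbb E\max\{-Z_{\rm stop},0\}\le C_1\varepsilon m_{i+1},$$

where $C_1$ is independent of $A$ and $B$. By (15), the same bound holds for $\mathbb E\max\{Z_{\rm stop},0\}$. Some outcome in $\mathcal G$ therefore has $Z_{\rm stop}\le(C_1/c_0)\varepsilon m_{i+1}$. We fix $B=C_1/c_0$ and then take $A\ge2B/c_1$. This proves $(\mathrm H_{i+1})$.

*Step 4: Exclusion of a long piece.* Suppose that $I_{k_*}$ is long, and put $z=z_{k_*}$ and $s=s_{k_*}$. By Step 3, $(\mathrm H_n)$ holds. Take $u$ and $a^\pm$ from Lemma 3 for $J=[s,s+2\tau]$. Start at the point given by $(\mathrm H_n)$. Use steps with $(u,a^+)$ at $z$ and with $(u,a^-)$ at $z+h$. Since both controls are optimal at $(y(u),u)$, the function

$$\Phi(x)=\varphi(s)+p(u)(x-z)$$

is balanced.

At each step, the chain leaves $\{z,z+h\}$ with probability at most $\Delta t/\tau$. Stop when it leaves, or after $\lfloor\tau/(2\Delta t)\rfloor$ steps. The mean duration is at least $\tau/8$. At the stop, $|X-z|\le2h$ and $-R\tau\le t-s\le2\tau$. Lemmas 1 and 3, the latter with $N=1$, give

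$$v(X,t)-\Phi(X)\le\Theta(s,t-s)+Ch\tau^\eta\le C_2\varepsilon\tau,$$

with $C_2$ independent of $A$. Now (12) and (13) imply $-C_2\le B-A/16$. We fix $A$ so large that this is impossible. Hence there is no long piece.

*Step 5: The terminal time.* We now have $k_*=K$ and $T-s_K<2\tau$. If $K=0$, then (6) gives $M\le C\tau h^\eta\le C\varepsilon$.

Otherwise, start at the point given by $(\mathrm H_{n-1})$. Run through the last block without deadlines, stopping on completing it or at time $T$, whichever comes first. By (13), $\mathbb EZ_{\rm stop}\le BT\varepsilon$.

Let $\sigma_*$ be the largest absolute lag at the start and at the successive arrivals in this block, for the chain continued past $T$ if necessary. Doob's inequality gives $\mathbb E\sigma_*^2\le C\tau^2$. Suppose that the run stops at $(X,t)$ in piece $k$, with $k=K$ if it has completed the block. Then $|t-s_k|$ and $T-t$ are at most $\sigma_*+2\tau$. By (6), (10), and (11),

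$$Z_{\rm stop}\ge M-(V-v)(X,t)-\big(v(X,t)-\Phi(X)\big)\ge M-C(\tau+\sigma_*)^{1+\eta}.$$

Taking expectations yields $M\le BT\varepsilon+C\tau^{1+\eta}\le C\varepsilon$. ∎

## 5 Examples Attaining the Bounds

We give three examples. The first two apply to every Markov-chain scheme and account for the two terms in $\gamma_1$. The third produces the exponent $\gamma_2$. Throughout, $S(\xi)=\sin\pi\xi$, and for $0<q\le1$,

$$u_q(\xi)=-\int_0^\xi[S(\zeta)]^q\,d\zeta.$$

This function is $2$-periodic, has a $q$-Hölder derivative, and satisfies $u_q\le u_q(0)=0$.

### 5.1 Transport Example

This is the classical obstruction; compare [4]. Choose $0<b\le F$ with $\alpha b<1$. Set $f=be_1$, $g=0$, and $v_T=|S(x_1)|^{1+\eta}$. Then $v=|S(x_1+b(T-t))|^{1+\eta}$, and Assumption 2 holds for every admissible $\beta$.

Choose a node $x$ with $|x_1+bT|\le h$. Then $v(x,0)=O(h^{1+\eta})$. On the other hand, $V(x,0)$ is the mean of $v_T$ at the end of a random walk with $T/\Delta t$ steps. In units of $h$, the first coordinate of each step is an integer with mean $\alpha b\in(0,1)$, so its variance is positive. The central limit theorem gives

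$$V(x,0)-v(x,0)\ge ch^{(1+\eta)/2}.\tag{16}$$

### 5.2 Rough-Cost Example

Let $\eta\le\beta\le1$ and $E=[-1,1]$, and set

$$f=Fa\,e_1,\qquad g=Fa\,[S(x_1)]^\beta,\qquad v_T=u_\beta(x_1).$$

The function $v=u_\beta(x_1)$ gives equality in (2) for every $a$. It is therefore the value function, and Assumption 2 holds.

Start the chain at the origin. Use $a=-\operatorname{sgn}S(x_1)$ where $S(x_1)\ne0$, and $a=1$ elsewhere. The running cost is $-F|S(x_1)|^\beta$. It is never positive, and it is at most $-ch^\beta$ at every node with $S(x_1)\neq0$. From a node with $S(x_1)=0$, the chain moves to such a node with probability at least $c$, since its mean displacement in $x_1$ is nonzero. Each pair of consecutive steps thus has expected cost at most $-c\Delta t\,h^\beta$. Since $v_T\le0=v(0,0)$,

$$v(0,0)-V(0,0)\ge ch^\beta.\tag{17}$$

### 5.3 Transverse-Diffusion Example

Let $\eta<\beta<1+\eta$, and consider a scheme as in Theorem 3. We construct a value function with a ridge on which an optimal trajectory remains. Numerical diffusion moves the chain off the ridge at no cost, and a control with negative running cost brings it back. The regularity of the cost limits how fast this cycle can be repeated.

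*Step 1: A direction with numerical diffusion.* There are $n\in\mathbb Z^d\setminus\{0\}$ and $b_0$ with $|b_0|_1<F$ such that

$$n\cdot b_0=0,\qquad\sum_eP_e(b_0)(n\cdot e)^2>0.\tag{18}$$

For the Lax–Friedrichs scheme, take $n=1$ and $b_0=0$. For $d\ge2$, we use the fact that a finite stencil misses most directions, as in the work of Motzkin and Wasow [15]. Choose $n$ with $n\cdot e\ne0$ for every nonzero $e\in\Sigma$, and choose a small $b_0\ne0$ orthogonal to $n$. Some nonzero $e$ has $P_e(b_0)>0$, so (18) holds. For the one-dimensional upwind scheme, (18) is impossible.

*Step 2: The problem.* Fix a smooth function $G$ with

$$G(y)>[y]^\eta\quad(y\in\mathbb R),\qquad G(y)=[y]^\eta+\tfrac12\quad(|y|\ge1).$$

Let $E=[-1,1]$ and $\xi=n\cdot x$. Define $v_T=u_\eta(\xi)$ and

$$f(a)=b_0+\delta\,[a]^{\beta-\eta}\frac n{|n|^2},\qquad g(x,a)=\delta|a|^\beta\,G\Big(\frac{S(\xi)}a\Big)\quad(a\ne0),\qquad g(x,0)=0.$$

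Here $\delta>0$ is small enough for (4) to hold.

Since $|G(y)|\le C(1+|y|^\eta)$, we have $|g|\le C|a|^{\beta-\eta}$. Thus $g$ is continuous. The function $G$ is globally $\eta$-Hölder, and $G'$ and $G''$ are bounded. Hence $G$ is globally $\beta$-Hölder if $\beta\le1$, and $G'$ is globally $(\beta-1)$-Hölder if $\beta>1$. These seminorms are unchanged by the scaling $G\mapsto|a|^\beta G(\cdot/a)$. Therefore $g(\cdot,a)$ is bounded in $\mathcal C^\beta$, uniformly in $a$.

For $v(x,t)=u_\eta(\xi)$ and $a\ne0$,

$$f(a)\cdot\nabla v+g(x,a)=\delta|a|^\beta\big\{G(S/a)-[S/a]^\eta\big\}>0.$$

For $a=0$ the left-hand side vanishes. So $v$ is the value function, Assumption 2 holds, and the unique optimal feedback is $a=0$.

*Step 3: A discrete barrier.* Put $r=h^{1/(1+\beta-\eta)}$, so that $hr^{\eta-1}=r^\beta$ and $h/r\to0$. Fix a smooth, compactly supported $\chi\ge0$ with $\chi(y)=5-y^2$ for $|y|\le2$. For a small constant $\kappa>0$, define

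$$\psi(\xi)=\kappa r^{1+\eta}\chi\big(S(\xi)/r\big).$$

Then $|\psi'|\le C\kappa r^\eta$ and $|\psi''|\le C\kappa r^{\eta-1}$. Where $|S|\le2r$,

$$\psi''=-2\pi^2\kappa r^{\eta-1}\cos2\pi\xi\le-\kappa r^{\eta-1}.$$

By Taylor's formula, there are points $\xi_e=\xi+O(h)$ such that

$$\begin{aligned}\mathcal L^a\psi&:=\frac1{\Delta t}\sum_eP_e(f(a))\big(\psi(\xi+h\,n\cdot e)-\psi(\xi)\big)\\&=\delta[a]^{\beta-\eta}\psi'(\xi)+\frac h{2\alpha}\sum_eP_e(f(a))(n\cdot e)^2\psi''(\xi_e).\end{aligned}$$

If $|S(\xi)|\le r$, choose $a=0$. Then $g=0$ and $|S(\xi_e)|\le2r$, so (18) gives $\mathcal L^0\psi\le-c\kappa r^\beta$.

If $|S(\xi)|>r$, choose $a=-r\operatorname{sgn}S(\xi)$. Then $S/a<-1$, so $g\le-\delta r^\beta/2$, while $\mathcal L^a\psi\le C\kappa r^\beta$.

Fixing $\kappa$ small, we obtain $\min_a\{\mathcal L^a\psi+g\}\le-cr^\beta$ at every node. Since $\psi\ge0\ge v_T$, backward induction in (5) gives

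$$V(x,t)\le\psi(n\cdot x)-c(T-t)r^\beta.$$

Because $\beta<1+\eta$, it follows on all sufficiently fine meshes that

$$v(0,0)-V(0,0)\ge cTr^\beta-5\kappa r^{1+\eta}\ge\tfrac12cT\,h^{\gamma_2}.\tag{19}$$

*Proof of Theorem 1, part 2, and of Theorem 3.* For Theorem 1, use (17) if $\beta\le(1+\eta)/2$ and (16) otherwise. For Theorem 3, use (17) if $\beta=\eta$, (19) if $\eta<\beta<1+\eta$, and (16) if $\beta=1+\eta$. ∎

## 6 Conclusion

Under Assumptions 1 and 2, the CFL condition, and proportional refinement, the one-dimensional upwind scheme has worst-case order $\min\{\beta,(1+\eta)/2\}$. The order $\eta$ of [12] is therefore optimal under the hypotheses of that paper, and it improves whenever $\beta>\eta$. The one-dimensional Lax–Friedrichs scheme and all schemes (5) in higher dimensions have worst-case order $\beta/(1+\beta-\eta)$. This is strictly smaller when $\eta<\beta<1+\eta$. In our example, the loss comes from numerical diffusion in a direction in which the optimal trajectories do not move.

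These results concern values rather than gradients or feedback controls. The lower bounds do not cover stencils that grow under refinement or schemes that average the running cost over cells.

## Appendix A. Standard Results Used in the Analysis

We recall why relaxed optimal trajectories in the sense of Young [19] exist. Take a minimizing sequence of controls $a_j$ from $(x,t)$, with trajectories $y_j$. Along a subsequence, $y_j\to y$ uniformly, and the measures $ds\,\delta_{a_j(s)}(da)$ converge weakly to $ds\,\mu_s(da)$. Continuity of the data gives the first identity in (3) and

$$v(x,t)=\int_t^T\!\!\int g(y(s),a)\,\mu_s(da)\,ds+v_T(y(T)).$$

By the chain rule, the left-hand side of (2), evaluated along $y$, has integral zero with respect to $ds\,\mu_s(da)$. It is nonnegative, so it vanishes almost everywhere. Thus $\mu_s$ is carried by optimal controls, and the second identity in (3) follows.

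## Appendix B. Proof of Lemma 5

Let $Y$ be centered, with $\mathbb EY^2\ge1/2$ and $\mathbb EY^4\le C_0+3C_0^2$. Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ bounds $\mathbb E|Y|$ from below. Both $\max\{Y,0\}$ and $\max\{-Y,0\}$ have mean $\mathbb E|Y|/2$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb P(Y>0)\ge2c_0,\qquad\mathbb P(Y<0)\ge2c_0,\tag{20}$$

with $c_0\in(0,1/4]$ depending only on $C_0$.

Let $S^*$ be the value of the walk when it first exceeds $1$, or $S_L$ if it never does. Then $\mathbb ES^*=0$ and $\mathbb E(S^*)^4\le\mathbb ES_L^4\le C_0+3C_0^2$. Put $\rho=\mathbb P(\max_jS_j>1)$. By orthogonality of the stopped increments,

$$\mathbb E(S^*)^2\ge\max\Big\{\rho,\ (1-\rho)\sum_j\mathbb E\xi_j^2\Big\}.$$

If $\rho\ge1/2$ or $\sum\mathbb E\xi_j^2\ge1$, then (20) applies to $S^*$ and gives

$$\mathbb P\big(\max_jS_j\le1,\ S_L<0\big)\ge2c_0.\tag{21}$$

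In every case, therefore, $\mathbb P(\max_jS_j\le1)\ge2c_0$.

By Kolmogorov's inequality, we can choose $R$ with $\mathbb P(\max_j|S_j|>R/2)\le c_0$. Removing this event proves the first assertion. Removing it from (21) proves the second assertion for $\sigma\ge-R/2$. For $\sigma<-R/2$, remove it from $\{S_L>0\}$, which has probability at least $2c_0$ by (20). ∎
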